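\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rwc}{R^{\mathrm{wc}}_{T,S}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\tmu}{\widetilde\mu}

\title{Habit and the Minimax Regret of Forgetting Policies\\ in Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what forgetting costs in $K$-armed bandits with $S$ breakpoints over $T$ rounds. The minimax regret is about $\sqrt{SKT}$, but gap-free bounds for sliding-window and discounted policies stop at $T^{2/3}$. We identify the cause. Call a policy \emph{habit-free} if it never commits to an arm when another arm has both fewer recent samples and a recent mean at least as high. The usual UCB, $\epsilon$-greedy, Boltzmann and Thompson sampling rules are habit-free. We prove that the minimax regret of habit-free policies is
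\[
 \widetilde\Theta\Big(\min\big\{T,\ S^{1/3}T^{2/3}+\sqrt{SKT}\big\}\Big).
\]
The lower bound holds for every weighting of the past that is nonincreasing in age, even one that changes each round. Forgetting itself, however, costs at most a logarithm. Playing each arm with probability proportional to its total reward in the last $\tau$ rounds, plus a small offset, gives regret at most
\[
 2\sqrt{MKT}\,\ln(KT/M),\qquad M=S+1,\quad \tau=\big\lceil2\sqrt{KT/M}\big\rceil .
\]
With discounting the bound is $2\sqrt{MKT\ln(KT/M)}$. This rule is the classical matching law. It uses no confidence bounds, importance weights or change detection, and it reads only statistics that sliding-window UCB already keeps.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner plays one of $K$ arms in each of $T$ rounds and sees the reward of that arm alone. Suppose that the reward distributions may change at $S$ unknown times. The best worst-case regret against the currently optimal arm is then of order $\sqrt{SKT}$, up to logarithms \citep{auer2002}.

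The most common response to change is to forget. One computes counts and empirical means over a sliding window, with a discount, or since the last scheduled restart, and passes them to a stationary decision rule. The known guarantees for this approach fall short of the minimax rate. \citet{russac2021} obtained gap-free bounds of order $S^{1/3}T^{2/3}$ and noted that a lower bound was missing. \citet{mendelson2025} supplied one for standard sliding-window UCB (SW-UCB) with a single breakpoint, and interpreted it as a limitation of the window.

This leaves the basic question open. Is $T^{2/3}$ the price of forgetting, or can another decision rule or forgetting schedule avoid it?

The answer turns on one property of the decision rule. Suppose that arm $i$ has a recent mean at least as high as arm $j$, and also fewer recent samples. Exploitation and exploration both favor $i$, and the standard rules all give a constant probability to playing something other than $j$. We call such rules \emph{habit-free}. Our first theorem shows that every habit-free policy satisfies
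\begin{equation}\label{eq:intro-lower}
 \Rwc=\Omega\big(S^{1/3}T^{2/3}\big),
\end{equation}
where $\Rwc$ is the worst-case regret with $S$ breakpoints. Neither the forgetting schedule nor the rest of the policy matters.

A better policy must therefore sometimes stay with an arm that has been played more and looks no better. Our second theorem shows that a simple habit of this kind is enough. With $H_\tau=\sum_{k\le\tau}1/k$, the rule
\begin{equation}\label{eq:intro-rule}
 \Prob(\text{play arm }i)\ \propto\ 2H_\tau+\big(\text{total reward from arm $i$ in the last $\tau$ rounds}\big)
\end{equation}
attains the minimax rate up to a logarithm when $\tau$ is of order $\sqrt{KT/S}$. A window this short cannot resolve gaps below $\tau^{-1/2}$ through its empirical means. Under \eqref{eq:intro-rule}, however, each window passes its allocation on to the next. A small advantage compounds over many windows, so the counts retain evidence after the rewards that produced it have been discarded.

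We make three contributions.
\begin{enumerate}
 \item We prove \eqref{eq:intro-lower} for every $S\ge1$, every habit-free rule, and every monotone forgetting scheme.
 \item We give a habit-free policy with regret $\widetilde O(S^{1/3}T^{2/3}+\sqrt{SKT})$. This determines the minimax regret of the class in all three parameters, up to one logarithm. In particular, the factor $K^{1/3}$ paid by SW-UCB is avoidable.
 \item We prove that rule \eqref{eq:intro-rule} and its discounted version are minimax optimal up to logarithms. The analysis covers arbitrary forgetting kernels and extends to drifting rewards and to switches of the best arm.
\end{enumerate}
Our policies are tuned with knowledge of $T$ and of the amount of change. We do not determine the optimal logarithmic factors.

\section{Related work}

Discounted UCB is due to \citet{kocsis2006}. \citet{garivier2011} analyzed it together with SW-UCB and obtained square-root bounds whose constants grow as the gaps shrink. Thompson sampling has been combined with discounts \citep{raj2017} and windows \citep{trovo2020}. Under a variation budget $V$, the minimax rate is $(KV)^{1/3}T^{2/3}$ \citep{besbes2014}, and forgetting UCB policies attain it \citep{wei2021}. The difficulty studied here concerns gap-free regret under abrupt changes.

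The closest work is \citet{mendelson2025}. They show that standard SW-UCB has regret at least $\frac1{20}\min\{T,(K\ln T)^{1/3}T^{2/3}\}$ with one breakpoint. Our lower bound keeps their division into a stationary obstruction for short memory and an inertia obstruction for long memory. It also borrows their use of a balanced pre-change history. Their proofs compare explicit UCB indices. We have no index to compare, and use reward noise and a maximal inequality instead.

Near-minimax regret is known for policies that keep other state. EXP3.S and its relatives use importance-weighted estimates \citep{auer2002,audibert2010}. Policies with tests and restarts can also adapt to unknown $S$ \citep{auer2019,suk2022}, and \citet{zhang2026} obtains such adaptation against oblivious adversaries. We do not improve these rates. To our knowledge, they had not been attained from windowed or discounted reward totals alone. For comparison, a full-information learner that sees only the last $\tau$ reward vectors has per-round regret of order $\tau^{-1/2}$ at best \citep{schneider2024}.

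Rule \eqref{eq:intro-rule} is a finite-memory form of the matching law of \citet{herrnstein1961}. Closely related models of learning appear in \citet{harley1981}, \citet{roth1995} and \citet{sugrue2004}, and \citet{beggs2005} gives asymptotic results. For related linear updates, regret bounds against a fixed arm were proved by \citet{gadat2018} and \citet{zimmert2024}. The latter paper uses a bias to cancel a second-order term in a logarithmic potential, and our offset plays a similar role. Our contribution on this side is the non-stationary analysis, in particular Lemma~\ref{lem:log}, which handles kernels that have no one-step recursion.

\section{Model and notation}

Fix integers $K\ge2$ and $1\le S<T$, and put $M=S+1$. The rewards $X_i(t)\in[0,1]$ are independent, with laws fixed in advance and means $\mu_{i,t}$. In round $t$ the learner plays $A_t$ and observes $Y_t=X_{A_t}(t)$. Let $\F_t$ be generated by the actions and observations through round $t$, and write $p_{i,t}=\Prob(A_t=i\mid\F_{t-1})$.

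A round $t\ge2$ is a breakpoint if some reward law differs from that of round $t-1$. For a policy $\pi$ and an instance $\nu$, let
\[
 R_T(\pi,\nu)=\E\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{A_t,t}\Big).
\]
We write $\Rwc(\pi)$ for the supremum over instances with at most $S$ breakpoints. The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

We use one known lower bound. By Theorem~5.1 of \citet{auer2002}, there is a prior on stationary Bernoulli instances under which every policy has regret at least $c\min\{n,\sqrt{Kn}\}$ in $n$ rounds. Independent draws on $M$ consecutive segments give, for every $\pi$,
\begin{equation}\label{eq:known}
 \Rwc(\pi)\ge c\min\{T,\sqrt{SKT}\}.
\end{equation}

\section{Organization}

Section~\ref{sec:classical} defines habit-free policies and checks the definition for the classical algorithms. Section~\ref{sec:lower} proves the lower bound for this class. Section~\ref{sec:matching} analyzes reward matching. The appendices contain the near-optimal habit-free policy and the extension to switches of the best arm.

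\section{Classical algorithms: absence of habit}\label{sec:classical}

A \emph{forgetting scheme} assigns to each round $t\ge2$ deterministic weights
\[
 w_t(1)\ge w_t(2)\ge\dots\ge w_t(t-1)\ge0,\qquad \sum_aw_t(a)=1.
\]
The argument is the age of an observation, and $w_t(a)=0$ for $a\ge t$. The weights of different rounds need not be related. Windows of fixed or varying length, discounts, polynomial weights, scheduled restarts and full memory are all included.

For a function $f$ on the rounds, write $w_t[f]=\sum_{s<t}w_t(t-s)f(s)$. We identify a set of rounds with its indicator. The recent count and recent mean of arm $i$ are
\[
 N_{i,t}=w_t[\{s:A_s=i\}],\qquad
 \hmu_{i,t}=\frac1{N_{i,t}}\sum_{s<t}w_t(t-s)Y_s\ind\{A_s=i\},
\]
with $\hmu_{i,t}=1/2$ when $N_{i,t}=0$.

\begin{definition}\label{def:habit}
Arm $j$ is \emph{dominated} in round $t$ if some arm $i$ satisfies
\begin{equation}\label{eq:dominated}
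 N_{i,t}<N_{j,t},\qquad \hmu_{i,t}\ge\hmu_{j,t},\qquad
 \hmu_{i,t}\ge\tfrac14,\qquad \hmu_{j,t}\le\tfrac12 .
\end{equation}
For $\kappa\in(0,1]$, a policy is \emph{$\kappa$-habit-free} if there are a forgetting scheme and a fixed set $D\subseteq\{2,\dots,T\}$ with $|D|\ge T/2$ such that, on every instance, $p_{j,t}\le1-\kappa$ whenever $t\in D$ and $j$ is dominated in round $t$.
\end{definition}

The policy is otherwise unrestricted and may use the entire history. The last two conditions in \eqref{eq:dominated} enlarge the class, so that it contains Beta posterior sampling. The set $D$ allows exceptional rounds, such as the first round after a restart.

\begin{proposition}\label{prop:classical}
With any forgetting scheme, each of the following rules is $\kappa$-habit-free for a universal $\kappa>0$.
\begin{enumerate}
 \item[(a)] Maximizing an index $I_t(\hmu_{i,t},N_{i,t})$ that is nondecreasing in the mean, nonincreasing in the count, and infinite at count zero, with uniform tie-breaking. Ties may be broken arbitrarily if the index is strictly decreasing in the count.
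 \item[(b)] $\epsilon$-greedy with uniform tie-breaking, and Boltzmann exploration, with any parameter schedule.
 \item[(c)] Thompson sampling with independent Gaussian samples centered at $\hmu_{i,t}$.
 \item[(d)] Thompson sampling from $\mathrm{Beta}(1+n_i\hmu_{i,t},\,1+n_i(1-\hmu_{i,t}))$, for any effective counts $n_i\ge0$.
\end{enumerate}
\end{proposition}

Part (a) includes SW-UCB, discounted UCB, and their KL-UCB and MOSS variants.

\begin{proof}
Let $i,j$ satisfy \eqref{eq:dominated}. In (a) and (b) we have $p_{j,t}\le p_{i,t}$, so $p_{j,t}\le1/2$. In (c), the sample of $i$ exceeds that of $j$ with probability at least $1/2$.

For (d), consider the masses that $\mathrm{Beta}(1+nx,1+n(1-x))$ puts above and below $x$. Both are positive and continuous in $(n,x)\in[0,\infty)\times[1/4,1/2]$. By the normal approximation, both tend to $1/2$ uniformly in $x$ as $n\to\infty$. They are therefore at least some $c_0>0$. Take $x=\max\{\hmu_{j,t},1/4\}$, so that $\hmu_{j,t}\le x\le\hmu_{i,t}$. The sampling law is stochastically increasing in the recent mean. Hence, with probability at least $c_0^2$, the sample of $i$ is above $x$ and the sample of $j$ is below it.
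\end{proof}

\section{Habit-free policies}\label{sec:lower}

\subsection{Main result}

\begin{theorem}[Minimax regret without habit]\label{thm:habit}
For all $K\ge2$ and $1\le S<T$, every $\kappa$-habit-free policy satisfies
\begin{equation}\label{eq:lower}
 \boxed{\Rwc(\pi)\ge c\,\kappa^2S^{1/3}T^{2/3}.}
\end{equation}
Conversely, there is a $\frac13$-habit-free policy, with $D=\{2,\dots,T\}$, such that
\begin{equation}\label{eq:habit-upper}
 \Rwc(\pi)\le C\big(S^{1/3}T^{2/3}+\sqrt{SKT}\big)\ln(eT).
\end{equation}
\end{theorem}

By \eqref{eq:known}, for fixed $\kappa\le1/3$ the minimax regret of the class is thus $\min\{T,S^{1/3}T^{2/3}+\sqrt{SKT}\}$, up to a factor $O(\ln(eT))$. The hard instances include arms with constant reward $1/2$, so the theorem concerns rewards in $[0,1]$ and makes no claim about the Bernoulli subclass.

\subsection{Proof intuition and proof map}

Fix a $\kappa$-habit-free policy, write $R=\Rwc(\pi)$, and set
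\[
 \theta=\frac{\kappa}{100},\qquad L=\big\lceil(T/S)^{2/3}\big\rceil,\qquad F_t(x)=\sum_{a\le x}w_t(a).
\]
Call $t\in D$ \emph{short} if $F_t(L)\ge\theta$, and \emph{long} otherwise. We assume $T/S\ge\theta^{-3}$ until Section~\ref{sec:conclude}. The only property of the policy that we use is that
\begin{equation}\label{eq:leave}
 \Prob(H\cap\{A_t\ne j\})\ge\kappa\,\Prob(H)
\end{equation}
for $t\in D$ and every event $H\in\F_{t-1}$ on which $j$ is dominated.

\paragraph{Proof intuition.}
In each construction, a policy that has made few recent mistakes finds the optimal arm dominated, and must then make a mistake. In short rounds this happens because noise hides a gap of order $L^{-1/2}$. In long rounds it happens because old rewards favor a bad arm for about $L$ rounds per change. The two costs are $T/\sqrt L$ and $SL$, and our choice of $L$ balances them.

\paragraph{Proof map.}
\begin{enumerate}
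 \item Lemma~\ref{lem:maximal} shows that if mistakes are rare overall, they have small weight in most rounds.
 \item Proposition~\ref{prop:short} treats short rounds.
 \item Propositions~\ref{prop:one} and~\ref{prop:many} treat long rounds, for $S=1$ and $S\ge2$ respectively.
 \item Appendix~\ref{app:anchored} proves \eqref{eq:habit-upper}.
\end{enumerate}

\subsection{A deterministic maximal inequality}

The following is the classical one-sided Hardy--Littlewood inequality.

\begin{lemma}\label{lem:maximal}
For each $t$ in a subset of $\{2,\dots,T\}$, let $u_t$ be a nonincreasing probability vector on the ages $1,\dots,t-1$. For $f\ge0$ and $\lambda>0$,
\[
 \#\{t:u_t[f]\ge\lambda\}\le\frac1\lambda\sum_{s=1}^Tf(s).
\]
\end{lemma}

\begin{proof}
Each $u_t$ is a mixture of uniform distributions on sets $\{1,\dots,\ell\}$ with $\ell<t$. So if $u_t[f]\ge\lambda$, then $f$ has average at least $\lambda$ on some interval $[t-\ell,t-1]$. Select the largest such $t$, discard the $\ell$ rounds $t-\ell+1,\dots,t$, and repeat. The selected intervals are disjoint, so their total length is at most $\lambda^{-1}\sum_sf(s)$. That length equals the number of discarded rounds.
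\end{proof}

\subsection{The stationary obstruction}

\begin{proposition}\label{prop:short}
If at least $T/4$ rounds are short, then $R\ge c\kappa\theta\,T/\sqrt L$.
\end{proposition}

\begin{proof}
Let $\Delta=\theta/(16\sqrt L)$. Arm $1$ pays $\frac12+\Delta+\frac14\xi_s$ in round $s$, where the $\xi_s$ are independent uniform signs. Every other arm pays $\frac12$. Put $E=\{s:A_s\ne1\}$, $e(s)=\Prob(s\in E)$ and $Q=\sum_se(s)$. The regret is $\Delta Q$.

For a short round $t$, define
\[
 \sigma^2=\sum_aw_t(a)^2,\qquad u_t(a)=\frac{w_t(a)^2}{\sigma^2},\qquad
 U=w_t[\xi],\qquad V=w_t[\xi\ind_E].
\]
Cauchy--Schwarz gives $\sigma\ge\theta/\sqrt L=16\Delta$. By Lemma~\ref{lem:maximal}, all but $1152Q$ short rounds satisfy
\[
 u_t[e]<\frac1{1024}\qquad\text{and}\qquad w_t[e]<\frac1{128}.
\]
Fix such a round.

The variable $U$ is symmetric, with $\E U^2=\sigma^2$ and $\E U^4\le3\sigma^4$. The Paley--Zygmund inequality gives $\Prob(U\le-\sigma/2)\ge3/32$. Since $A_s$ is chosen before $\xi_s$ is drawn, the summands of $V$ are martingale differences. Thus $\E V^2=\sigma^2u_t[e]$ and $\Prob(V\le-\sigma/4)\le1/64$. Markov's inequality gives $\Prob(w_t[E]\ge1/2)\le1/64$.

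With probability at least $1/16$, we therefore have $N_{1,t}>1/2>N_{2,t}$ and
\[
 N_{1,t}\big(\hmu_{1,t}-\tfrac12\big)=\Delta N_{1,t}+\frac{U-V}4\le\Delta-\frac\sigma{16}\le0.
\]
Since $\hmu_{2,t}=1/2$, arm $1$ is then dominated. By \eqref{eq:leave}, $e(t)\ge\kappa/16$, and at most $16Q/\kappa$ rounds have this property. Hence $T/4\le1168Q/\kappa$, which proves the claim.
\end{proof}

\subsection{A one-breakpoint obstruction}

\paragraph{Proof intuition.}
A habit-free policy must share its time between two identical arms. We then lower both rewards by different amounts. Playing the better arm lowers its recent mean and raises its count, while the unplayed arm keeps its old mean.

\begin{proposition}\label{prop:one}
If $S=1$ and at least $T/4$ rounds are long, then $R\ge\theta L/320$.
\end{proposition}

\begin{proof}
Since $L\le T$, we may assume $R<\kappa T/250$.

\emph{Balance before the change.}
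Let $\nu^0$ be the instance in which arms $1$ and $2$ pay $1/2$ and all others pay $0$. The set $O=\{s:A_s\ge3\}$ satisfies $\E|O|\le2R$. Call a long round $t$ \emph{balanced} if $N_{1,t},N_{2,t}\ge2\theta$.

We first show that on every path, for $i\in\{1,2\}$,
\begin{equation}\label{eq:rare}
 \#\{t\text{ long}:N_{i,t}<2\theta,\ A_t=i\}\le4\theta T.
\end{equation}
For such a round, write $w_t$ as a mixture of uniform windows. Windows of length at most $L$ have total mass at most $F_t(L)<\theta$. So in some window of length $\ell>L$, the frequency of arm $i$ is below $2\theta/(1-\theta)\le3\theta$. As $\theta L\ge1$, the interval $[t-\ell,t]$ contains at most $4\theta\ell$ plays of $i$. Select the last round counted in \eqref{eq:rare}, then the last one to the left of its interval, and so on. The selected intervals are disjoint and cover all the counted rounds. Each counted round is a play of $i$, so \eqref{eq:rare} follows.

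The events $H_{i,t}=\{N_{i,t}<2\theta,\ w_t[O]<1/4\}$, $i=1,2$, are disjoint, and arm $3-i$ is dominated on $H_{i,t}$. By \eqref{eq:leave} and \eqref{eq:rare},
\[
 \kappa\sum_{t\text{ long}}\sum_{i=1}^2\Prob(H_{i,t})\le\E|O|+8\theta T.
\]
By Lemma~\ref{lem:maximal}, at most $4|O|$ rounds have $w_t[O]\ge1/4$. The expected number of unbalanced long rounds is thus at most $10R/\kappa+0.08T\le0.12T$. The expected number of balanced rounds is at least $T/8$.

\emph{Choice of the change.}
For $2\le u\le T$ and $g\in\{1,2\}$, let $\nu^{u,g}$ agree with $\nu^0$ before round $u$. From round $u$ on, arm $g$ pays $1/4$ and all others pay $0$. Write $g'=3-g$.

Let $t$ be long and let $t-L\le u<t$. Then $u\ge2$, because $F_t(L)<1$. Define
\[
 b_i=w_t[\{s<u:A_s=i\}],\qquad \Gamma_{t,u,g}=\{b_g\ge b_{g'}\ge\theta\}.
\]
This event has the same probability under $\nu^0$ and $\nu^{u,g}$. If $t$ is balanced, then $b_1,b_2\ge2\theta-F_t(L)\ge\theta$, so $\Gamma_{t,u,g}$ holds for at least one $g$. The probabilities of all these events therefore sum to at least $LT/8$. There are fewer than $2T$ pairs $(u,g)$, so some pair satisfies
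\begin{equation}\label{eq:pair}
 \sum_{t\text{ long},\ u<t\le u+L}\Prob(\Gamma_{t,u,g})\ge L/16.
\end{equation}

\emph{Regret.}
Work under this $\nu^{u,g}$, and let $E=\{s\ge u:A_s\ne g\}$. Then $\E|E|\le4R$. For $t$ in \eqref{eq:pair}, put $f=F_t(t-u)>0$ and $e=w_t[E]$. If $\Gamma_{t,u,g}$ holds and $e<\theta f/4$, then
\[
 N_{g,t}=b_g+f-e>b_{g'}+e\ge N_{g',t}
\]
and
\[
 \frac12-\hmu_{g,t}=\frac{f-e}{4N_{g,t}}\ge\frac f8>\frac e{2\theta}\ge\frac12-\hmu_{g',t}.
\]
So arm $g$ is dominated. Apply Lemma~\ref{lem:maximal} to the weights $w_t(a)\ind\{a\le t-u\}/f$. It shows that at most $4|E|/\theta$ rounds have $e\ge\theta f/4$. Together with \eqref{eq:leave} and \eqref{eq:pair}, this gives
\[
 \frac L{16}\le\Big(\frac4\theta+\frac1\kappa\Big)\E|E|\le\frac{20R}\theta .\qedhere
\]
\end{proof}

\subsection{The obstruction with many breakpoints}

\paragraph{Proof intuition.}
We make a bad arm optimal during short periodic bursts. After a burst it has a high mean and a low count, so it dominates the optimal arm. The scheme may use different time scales in different rounds, and we choose the burst length by pigeonholing over these scales.

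\begin{proposition}\label{prop:many}
If $S\ge2$ and at least $T/4$ rounds are long, then $R\ge\theta SL/384$.
\end{proposition}

\begin{proof}
Let $P=\lceil T/\lfloor S/2\rfloor\rceil$. Then $2T/S\le P\le4T/S$ and $L/P\le(S/T)^{1/3}\le\theta$.

\emph{Choice of the scale.}
For a long round $t$, fold the weights modulo $P$:
\[
 w^\circ_t(a)=\sum_{n\ge0}w_t(a+nP)\quad(1\le a\le P),\qquad
 F^\circ_t(x)=\sum_{a\le\min\{x,P\}}w^\circ_t(a).
\]
The folded weights are nonincreasing, so $F^\circ_t(2x)\le2F^\circ_t(x)$ for integers $x\ge1$. For $n\ge1$, the term $w_t(a+nP)$ is at most the average of $w_t$ over $((n-1)P,nP]$. Hence $F^\circ_t(L)\le F_t(L)+L/P\le2\theta$.

Let $k(t)$ be the least $k\ge1$ such that
\[
 F^\circ_t(2^kL)-F^\circ_t(2^{k-1}L)\ge\theta2^{-k/2}.
\]
It exists because $\sum_{k\ge1}2^{-k/2}<3$ and $5\theta<1$. Minimality gives $F^\circ_t(2^{k(t)-1}L)\le5\theta$, and so
\begin{equation}\label{eq:fold}
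 F^\circ_t(2^{k(t)+1}L)\le20\theta\le1/5.
\end{equation}
Let $n_k$ count the long rounds with $k(t)=k$. Since $\sum_kn_k\ge T/4$, some $k$ has $n_k\ge2^{-k/2}T/12$. Fix it, and put $h=2^kL$ and $\lambda=\theta2^{-k/2}$. By \eqref{eq:fold}, $2h<P$.

\emph{Choice of the bursts.}
For a residue $z$, let $B_z=\{s\in[T]:(s-z)\bmod P<h\}$. Seen from round $t$, the ages of $B_z$ occupy the residues $a+1,\dots,a+h$ modulo $P$, and $a$ runs through all residues as $z$ does. If $k(t)=k$ and $0\le a<h/2$, then
\begin{equation}\label{eq:after-burst}
 t\notin B_z\qquad\text{and}\qquad \lambda\le w_t[B_z]\le1/5,
\end{equation}
because $w_t[B_z]=F^\circ_t(a+h)-F^\circ_t(a)$. Averaging over $z$ gives a set $B=B_z$ for which the set $G$ of long rounds satisfying \eqref{eq:after-burst} has size at least $n_kh/(2P)$.

Let arm $1$ always pay $1/2$. Let arm $2$ pay $1$ on $B$ and $0$ elsewhere, and let all other arms pay $0$. There are at most $2\lceil T/P\rceil\le S$ breakpoints.

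\emph{Regret.}
Let $E$ be the set of rounds in which a suboptimal arm is played, so that $\E|E|\le2R$. Suppose that $t\in G$ and $w_t[E]<\lambda$. The unit rewards observed from arm $2$ have weight
\[
 w_t[B\setminus E]=w_t[B]-w_t[B\cap E]>w_t[E\setminus B].
\]
Its observed zero rewards lie in $E\setminus B$. Thus $\hmu_{2,t}>1/2=\hmu_{1,t}$. Also $N_{1,t}\ge1-w_t[B]-w_t[E]>1/2$. So arm $1$ is dominated, although it is the unique optimal arm in round $t$.

Lemma~\ref{lem:maximal} and \eqref{eq:leave} give $|G|\le(1/\lambda+1/\kappa)\E|E|\le4R/\lambda$. Therefore
\[
 R\ge\frac{\lambda n_kh}{8P}\ge\frac{\theta TL}{96P}\ge\frac{\theta SL}{384}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}\label{sec:conclude}

\begin{proof}[Proof of \eqref{eq:lower}]
Suppose that $T/S\ge\theta^{-3}$. Since $|D|\ge T/2$, at least $T/4$ rounds are short or at least $T/4$ are long. Both $T/\sqrt L$ and $SL$ are at least $S^{1/3}T^{2/3}/\sqrt2$, so one of Propositions~\ref{prop:short}--\ref{prop:many} gives the claim.

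Suppose instead that $T/S<\theta^{-3}$. In each of the first $S$ rounds, let an independently and uniformly chosen arm pay $1$ and the others pay $0$. Keep the rewards constant afterward. On average over these instances, every policy has regret at least $S/2\ge\frac12\theta^2S^{1/3}T^{2/3}$.
\end{proof}

\section{Reward matching}\label{sec:matching}

\subsection{Algorithm and scope}

A \emph{kernel} is a probability distribution $w$ on the ages $1,2,\dots$ with finite mean. It need not be monotone. Define
\[
 \bar w(a)=\sum_{b\ge a}w(b),\qquad m=\sum_{a\ge1}\bar w(a),\qquad
 \eta=\sum_{a:\,w(a)>0}\frac{w(a)^2}{\bar w(a)}\in(0,1].
\]
Thus $m$ is the mean age. \emph{Reward matching} draws $A_t$ from
\begin{equation}\label{eq:matching}
 p_{i,t}=\frac{2\eta+\sum_{s<t}w(t-s)Y_s\ind\{A_s=i\}}{Z_t},\qquad
 Z_t=2K\eta+\sum_{s<t}w(t-s)Y_s .
\end{equation}
There is no initialization phase.

For a window of length $\tau$, we have $m=(\tau+1)/2$ and $\eta=H_\tau/\tau$, and \eqref{eq:matching} is rule \eqref{eq:intro-rule}. For a discount factor $\gamma$, we have $w(a)=(1-\gamma)\gamma^{a-1}$ and $\eta=1/m=1-\gamma$. Each arm is then played in proportion to $2$ plus its discounted total reward.

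\subsection{Main result}

\begin{theorem}[Forgetting attains the minimax rate]\label{thm:matching}
For every kernel, reward matching satisfies
\begin{equation}\label{eq:kernel-bound}
 \boxed{\Rwc\le2K\eta T+Mm\ln(1/\eta).}
\end{equation}
Let $B=KT/M$. The window $\tau=\lceil2\sqrt B\rceil$ gives $\Rwc\le2\sqrt{MKT}\,\ln B$. The discount factor $\gamma=1-\frac12\sqrt{(\ln B)/B}$ gives $\Rwc\le2\sqrt{MKT\ln B}$.
\end{theorem}

\subsection{Proof intuition and proof map}

\paragraph{Proof intuition.}
Ignore the noise, and let an arm have mean $x$. Its probability in round $t$ is then about $x/Z_t$ times a weighted average of its earlier probabilities. Whenever the recent reward $Z_t$ falls below $x$, its log-probability gains about $\ln(x/Z_t)$ over its recent average. A log-probability cannot exceed zero, so the total shortfall is bounded.

The difficulty is that the noise in a window also affects the later actions in that window. A concentration bound would lose order $\tau^{-1/2}$ per round and lead back to $T^{2/3}$.

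\paragraph{Proof map.}
Lemma~\ref{lem:log} shows that an offset of size $\eta$ absorbs all of this noise. Proposition~\ref{prop:interval} sums the resulting inequality over an interval. The theorem follows by adding the intervals.

\subsection{A logarithmic inequality for adapted sums}

\begin{lemma}\label{lem:log}
Let $v_0,\dots,v_n\ge0$ be constants with sum $1$, let $V_k=v_0+\dots+v_k$, and let $\beta>0$. Let $y_k\in[0,1]$ be adapted to a filtration $(\mathcal G_k)$. Suppose that $\E[y_k\mid\mathcal G_{k-1}]\ge q_k$, where $q_k$ is $\mathcal G_{k-1}$-measurable and bounded away from zero. Then, omitting terms with $v_k=0$,
\[
 \E\ln\bigg(v_0\beta+\sum_{k=1}^nv_ky_k+\sum_{k=1}^n\frac{v_k^2}{V_k}\bigg)
 \ge v_0\ln\beta+\sum_{k=1}^nv_k\,\E\ln q_k .
\]
\end{lemma}

\begin{proof}
\emph{One step.}
We claim that for $z>0$, $h\in(0,1]$, and a random variable $y\in[0,1]$ with $\E y\ge q>0$,
\begin{equation}\label{eq:one-step}
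 \E\ln\big((1-h)z+hy+h^2\big)\ge(1-h)\ln z+h\ln q.
\end{equation}
For $h=1$, the left side is nonnegative and the right side is nonpositive. For $h<1$, put $b=(1-h)z+h^2$ and $u=h/b$, so that $0<hu<1$. We use concavity in $y$, then $\ln(1+u)\ge u/(1+u/2)$, and then $x\ge1+\ln x$ with $\ln(1+u/2)\le u/2$:
\begin{align*}
 \E\ln(b+hy)&\ge\ln b+q\ln(1+u)\\
 &\ge\ln b+h\,\frac q{b(1+u/2)}\\
 &\ge(1-h)\ln b+h\ln q+h-\frac{hu}2 .
\end{align*}
Since $(1-h)z=b(1-hu)$, we have $\ln b\ge\ln z+\ln(1-h)+hu$. The left side of \eqref{eq:one-step} therefore exceeds the right side by at least
\[
 \big[h+(1-h)\ln(1-h)\big]+hu\big(\tfrac12-h\big).
\]
The bracket vanishes at $0$ and has derivative $-\ln(1-h)\ge h$, so it is at least $h^2/2$. The other term is nonnegative if $h\le1/2$. If $h>1/2$, it is at least $\frac12-h\ge-h^2/2$. This proves \eqref{eq:one-step}.

\emph{Iteration.}
Skip the indices $k\ge1$ with $v_k=0$. Put $h_k=v_k/V_k$, $z_0=\beta$ and
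\[
 z_k=(1-h_k)z_{k-1}+h_ky_k+h_k^2 .
\]
Then $V_kz_k=V_{k-1}z_{k-1}+v_ky_k+v_k^2/V_k$, so $z_n$ is the argument of the logarithm in the lemma. Apply \eqref{eq:one-step} conditionally on $\mathcal G_{k-1}$ and multiply by $V_k$:
\[
 V_k\,\E\ln z_k\ge V_{k-1}\,\E\ln z_{k-1}+v_k\,\E\ln q_k .
\]
Summing over $k$ completes the proof.
\end{proof}

\subsection{A guarantee on every interval}

\begin{proposition}\label{prop:interval}
Let $J$ be an interval of rounds, and suppose that some arm $i$ has $\mu_{i,t}\ge x$ for all $t\in J$. Under reward matching,
\[
 \sum_{t\in J}(x-\E Z_t)\le m\ln(1/\eta).
\]
\end{proposition}

\begin{proof}
We may assume $x>0$. Write $J=\{u+1,\dots,u+n\}$ and $\phi_t=\E\ln(1/p_{i,t})\ge0$. Fix $t=u+d\in J$. Apply Lemma~\ref{lem:log} with $\beta=\eta$, $v_0=\bar w(d)$ and, for $1\le k<d$,
\[
 v_k=w(d-k),\qquad y_k=Y_{u+k}\ind\{A_{u+k}=i\},\qquad q_k=x\,p_{i,u+k}.
\]
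Here $V_k=\bar w(d-k)$. Both $v_0\beta$ and $\sum_kv_k^2/V_k$ are at most $\eta$, so the argument of the logarithm is at most $p_{i,t}Z_t$. Since $\ln x\le0$, the lemma gives
\[
 \E\ln\frac x{Z_t}\le\bar w(d)\ln\frac1\eta+\sum_{a<d}w(a)\phi_{t-a}-\phi_t .
\]
Sum over $d=1,\dots,n$. Each $\phi_s$ appears once with coefficient $-1$, and its positive coefficients sum to at most $1$. Hence
\[
 \sum_{t\in J}\E\ln\frac x{Z_t}\le m\ln\frac1\eta .
\]
The claim follows from $x-Z_t\le x\ln(x/Z_t)$ and $x\le1$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Take any partition of the rounds into at most $M$ intervals $J$, and let $x_J=\max_i\min_{t\in J}\mu_{i,t}$. By \eqref{eq:matching}, $\sum_tZ_t\le2K\eta T+\sum_tY_t$. Proposition~\ref{prop:interval} therefore gives
\begin{equation}\label{eq:partition}
 \sum_J|J|\,x_J-\E\sum_{t=1}^TY_t\le2K\eta T+Mm\ln(1/\eta).
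\end{equation}
For the partition into stationary segments, the left side is the regret. This proves \eqref{eq:kernel-bound}.

For the two tunings, note that $B\ge2$ and that the regret never exceeds $T\le MB/2$.

For the window, \eqref{eq:kernel-bound} is at most $MH_\tau(2\sqrt B+1)$. If $B\ge e^6$, then $2\sqrt B+1\le2.05\sqrt B$ and $H_\tau\le1+\ln(2.05\sqrt B)\le0.8\ln B$. The bound is then at most $2M\sqrt B\ln B$. If $2\le B\le e^6$, then $\sqrt B\le4\ln B$, and the bound $MB/2$ suffices.

For the discount, $\eta=\frac12\sqrt{(\ln B)/B}$. If $B\ge e^4$, then $\ln(1/\eta)\le\frac12\ln B$, so each term of \eqref{eq:kernel-bound} is at most $M\sqrt{B\ln B}$. If $2\le B\le e^4$, then $B\le16\ln B$, and again $MB/2$ suffices.
\end{proof}

\subsection{Consequences for drift and for switches of the best arm}

\begin{corollary}[Variation budget]
Suppose that $\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{i,t}|\le V$, where $0<V\le T$. Tune the window as in Theorem~\ref{thm:matching}, with $M=\lceil(V^2T/K)^{1/3}\rceil$. Then rule \eqref{eq:intro-rule} satisfies
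\[
 R_T\le C\big((KV)^{1/3}T^{2/3}+\sqrt{KT}\big)\ln(KT).
\]
\end{corollary}

\begin{proof}
Cut the rounds greedily into at most $M$ intervals, each with internal variation at most $V/M$. Then $x_J\ge\max_i\mu_{i,t}-2V/M$ for $t\in J$. By \eqref{eq:partition}, $R_T\le2VT/M+MH_\tau(2\sqrt B+1)$. Substituting $M$ gives the claim.
\end{proof}

The same rule is thus near-minimax under both standard models of non-stationarity. A shifted version also tolerates arbitrary changes in the means, as long as the identity of the best arm changes rarely. We prove this in Appendix~\ref{app:switch}.

\begin{proposition}[Switches of the best arm]\label{prop:switch}
Let $\tau$ be even, and play according to
\[
 p_{i,t}\ \propto\ 4H_\tau+\sum_{s=\max\{1,t-\tau\}}^{t-1}\frac{1+Y_s}2\,\ind\{A_s=i\}.
\]
Suppose that the rounds can be split into $M$ intervals, each having an arm that is optimal throughout it. The number of breakpoints is unrestricted. Then
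\[
 R_T\le C\Big(M\tau\ln(K+\tau)+\frac{KTH_\tau}\tau\Big).
\]
For $\tau=2\lceil\sqrt{KT/M}\rceil$, this is $O(\sqrt{MKT}\ln(KT/M))$.
\end{proposition}

\appendix

\section{A near-optimal habit-free policy}\label{app:anchored}

This appendix proves \eqref{eq:habit-upper}.

\subsection{Algorithm}

Divide time into blocks of length
\[
 L=\big\lceil(T/M)^{2/3}+\sqrt{KT/M}\big\rceil,
\]
and put $r_s=C_0\sqrt{\ln(eT)/s}$ for a large constant $C_0$. All statistics are reset at the start of each block. Only the names of two arms are carried over: an incumbent $j$ and a candidate $k$. We call them \emph{anchors}. They may coincide and are initially arbitrary.

In round $s$ of a block, let $\tmu_{i,s}$ be the average reward of arm $i$ earlier in the block, or $1$ if it has not been played. The \emph{leader} $g_s$ maximizes $\tmu_{i,s}$. Ties go to an arm with the smallest count, and we take $g_1\ne j$. The policy plays the incumbent, the candidate or the leader, each with probability $1/3$.

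At the end of the block, $k$ becomes the incumbent if $\tmu_{k,L+1}>\tmu_{j,L+1}+2r_{L+1}$. The new candidate is the leader of a uniformly random round of the block.

Use the scheme that weights the earlier rounds of the current block equally. The leader is never dominated: either its count is zero, or every arm has been played and all arms with smaller counts have smaller means. In the first round of a block no arm has probability above $2/3$, so any weights may be used there. The policy is therefore $\frac13$-habit-free with $D=\{2,\dots,T\}$.

\subsection{Proof of the regret bound}

\paragraph{Proof intuition.}
The incumbent is estimated accurately, so it sets a floor for the leader. Each other arm falls short of that floor by about one unit of reward per block at most. If the incumbent has gap $d$, then with probability of order $d$ the average of the best arm stays high throughout the block, and the gap shrinks by a constant factor. Events of this kind also drive the analysis of greedy play by \citet{bayati2020}.

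\begin{proof}[Proof of \eqref{eq:habit-upper}]
The bound is trivial if $L>T$, so assume $L\le T$. Put
\[
 \rho=T^{-2},\qquad \varepsilon=\frac{3K}L+C_1\sqrt{\frac{\ln(eT)}L},
\]
where $C_1$ is large relative to $C_0$. In particular, $\varepsilon\ge4r_{L+1}$.

\emph{One stationary block.}
Condition on the past and on the anchors. Let $\mu^*$ be the best mean and $d=\mu^*-\mu_j$. With probability at least $1-\rho$, the following two statements hold.
\begin{enumerate}
 \item[(i)] $|\tmu_{a,s}-\mu_a|\le r_s$ for both anchors $a$ and all $s\le L+1$.
 \item[(ii)] For both $x\in\{\mu_j,\ \mu^*-d/8\}$,
 \[
  \frac13\sum_{s:\,g_s\notin\{j,k\}}(x-\mu_{g_s})\le\sum_{s:\,A_s\notin\{j,k\}}(x-Y_s)+C\sqrt{L\ln(eT)}.
 \]
\end{enumerate}
Statement (i) is trivial when $r_s\ge1$. For the other $s$, a Chernoff bound shows that each anchor has at least $s/12$ samples, and Hoeffding's inequality with a union bound over sample sizes gives (i). Statement (ii) is Azuma's inequality. Call the block \emph{good} if both hold.

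We claim that in a good block, for either value of $x$,
\begin{equation}\label{eq:floor}
 \tmu_{g_s,s}\ge x-r_s\ \text{ for all }s\le L
 \quad\Longrightarrow\quad \frac1L\sum_{s=1}^L\mu_{g_s}\ge x-\varepsilon .
\end{equation}
Suppose that a non-anchor arm $i$ is played $n$ times, last in round $s'$. It is the leader in that round, so its first $n-1$ rewards sum to at least $(n-1)(x-r_{s'})$. Since $r_s$ decreases,
\[
 \sum_{s:A_s=i}(x-Y_s)\le1+\sum_{s:A_s=i}r_s .
\]
When the leader is an anchor, (i) gives $x-\mu_{g_s}\le2r_s$. Combining these bounds with (ii) yields
\[
 \sum_s(x-\mu_{g_s})\le3K+5\sum_sr_s+3C\sqrt{L\ln(eT)}\le L\varepsilon,
\]
which proves \eqref{eq:floor}.

For $x=\mu_j$, the hypothesis of \eqref{eq:floor} follows from (i). So the new candidate has expected gap at most $d+\varepsilon+\rho$.

Now let $d\ge8\varepsilon$ and $x=\mu^*-d/8$. Represent the successive rewards of a best arm in the block by an i.i.d.\ sequence, with running means $\bar X_n$. The sequence $1-\bar X_n$ is a nonnegative reverse martingale. Doob's inequality and $d\le\mu^*$ give
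\[
 \Prob\Big(\inf_n\bar X_n\ge x\Big)\ge1-\frac{1-\mu^*}{1-\mu^*+d/8}\ge\frac d8 .
\]
On this event the hypothesis of \eqref{eq:floor} holds. If the block is also good, the average gap of the leaders is at most $d/4$. By Markov's inequality, the new candidate then has gap at most $d/2$ with probability at least $1/2$.

\emph{One stationary segment.}
Suppose that a segment contains $n$ complete blocks. Let $d_b$ and $d_b'$ be the gaps of the incumbent and the candidate at the start of block $b$. For $b=n+1$, we still measure these gaps with the means of this segment. If block $b$ is good, then (i) gives
\[
 d_{b+1}\le\min\{d_b,\ d_b'+\varepsilon\}.
\]
Fix $b<n$ and condition on the start of block $b$. Then $d_{b+2}\le d_b$ except with probability $2\rho$. If $d_b\ge8\varepsilon$, then with probability at least $d_b/16-2\rho$,
\[
 d_{b+2}\le d_b/2+\varepsilon\le5d_b/8 .
\]

Let $\Psi(d)=\ln\max\{d/\varepsilon,1\}$, which lies in $[0,\ln L]$. We have $\ln(8/5)\ge2/5$ and $\rho(1+2\ln L)\le\varepsilon$. Whether or not $d_b\ge8\varepsilon$, it follows that
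\[
 \E[\Psi(d_b)-\Psi(d_{b+2})]\ge\frac{\E d_b}{40}-2\varepsilon .
\]
Summing over $b<n$ gives $\sum_{b\le n}\E d_b\le1+80\ln L+80n\varepsilon$.

The expected regret of block $b$ is $\frac L3\E[d_b+d_b'+d_{b+1}']$, and $\E d_{b+1}'\le\E d_b+2\varepsilon$. So the $n$ blocks together cost at most $CL(\ln(eL)+n\varepsilon)$.

\emph{All segments.}
At most $M$ blocks are incomplete or meet two segments. Hence
\[
 \Rwc\le C\bigg(ML\ln(eL)+\frac{KT}L+T\sqrt{\frac{\ln(eT)}L}\bigg).
\]
Substituting $L$ and using $M\le2S$ proves \eqref{eq:habit-upper}.
\end{proof}

\section{Switches of the best arm: proof}\label{app:switch}

\paragraph{Proof intuition.}
We apply Lemma~\ref{lem:log} with weights proportional to the changing mean of the best arm. The resulting inequalities no longer telescope. The shift in the rewards keeps all weights comparable, so we can follow the maximum of the potential over a window instead.

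\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Fix one of the $M$ intervals, number its rounds $1,\dots,n$, and let $i$ be optimal throughout. Let $\delta_s\ge0$ be the expected regret in round $s$, and let $Z_t$ be the normalizer of the policy. Put $\phi_t=\E\ln(1/p_{i,t})$, which lies in $[0,\ln(K+\tau)]$. Write $W_t=\{t-\tau,\dots,t-1\}$.

For $\tau<t\le n$ and $s\in W_t$, define
\[
 r_s=\frac{1+\mu_{i,s}}2,\qquad \rho_t=\sum_{s\in W_t}r_s\in\Big[\frac\tau2,\tau\Big],\qquad
 v_{t,s}=\frac{r_s}{\rho_t}\ge\frac1{2\tau}.
\]
Apply Lemma~\ref{lem:log} with $v_0=0$, the weights $v_{t,s}$, and
\[
 y_s=\frac{(1+Y_s)\ind\{A_s=i\}}{4r_s}\in[0,1],\qquad q_s=\frac{p_{i,s}}2 .
\]
Since $r_s\in[1/2,1]$, the sum $\sum_kv_k^2/V_k$ is at most $2H_\tau/\rho_t$. We obtain
\[
 \E\ln\frac{p_{i,t}Z_t}{\rho_t}\ge-\sum_{s\in W_t}v_{t,s}\phi_s .
\]
Now $\E Z_t-\rho_t=4KH_\tau-\frac12\sum_{s\in W_t}\delta_s$. Using $\ln z\le z-1$,
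\[
 \phi_t\le\sum_{s\in W_t}v_{t,s}\phi_s+b-d_t,\qquad
 b=\frac{8KH_\tau}\tau,\quad d_t=\frac1{2\tau}\sum_{s\in W_t}\delta_s .
\]
The mean age under $v_{t,\cdot}$ is at least $\tau/4$. So $\psi_t=\phi_t-4bt/\tau$ satisfies
\begin{equation}\label{eq:psi}
 \psi_t\le\sum_{s\in W_t}v_{t,s}\psi_s-d_t .
\end{equation}
In particular, $\Phi_t=\max_{s\in W_t}\psi_s$ is nonincreasing for $\tau<t\le n+1$.

Let $\ell=\tau/2$, and take $t>\tau$ with $t+3\ell\le n+1$. Put $Q_t=\frac1{2\tau}\sum_{s=t}^{t+\ell-1}d_s$. Three applications of \eqref{eq:psi} give
\begin{align*}
 \psi_s&\le\Phi_t-d_s &&(t\le s<t+\ell),\\
 \psi_s&\le\Phi_t-Q_t &&(t+\ell\le s<t+2\ell),\\
 \psi_s&\le\Phi_t-Q_t/4 &&(t+2\ell\le s<t+3\ell).
\end{align*}
The second and third lines use that $W_s$ contains the whole range in the preceding line. Hence $\Phi_{t+3\ell}\le\Phi_t-Q_t/4$.

If $n>4\tau$, summing over $t=\tau+1,\ \tau+1+\ell,\dots$ gives
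\[
 \frac1{8\tau}\sum_{\tau<s\le n-3\ell}d_s\le3(\Phi_{\tau+1}-\Phi_{n+1})\le3\ln(K+\tau)+\frac{12bn}\tau .
\]
Each $\delta_s$ with $\tau\le s\le n-5\ell$ has coefficient $1/2$ in the sum of the $d_s$. At most $4\tau$ other rounds remain. Therefore
\[
 \sum_{s=1}^n\delta_s\le4\tau+48\tau\ln(K+\tau)+192\,bn .
\]
This bound is trivial when $n\le4\tau$. Adding it over the $M$ intervals proves the proposition.
\end{proof}

\end{document}
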